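# THE EXACT SMOOTHNESS OF SELECTIONS AND FARKAS MULTIPLIERS OF A PARAMETRIC POLYHEDRAL CONVEX SET UNDER CONSTANT RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a parametric system of linear inequalities with $C^{1,1}$ entries, solvable for each value of the parameter, has a $C^{1,1}$ solution, provided its positive linear dependences persist when the parameter moves. This proviso holds everywhere for a constant matrix, and in general on a dense open set independent of the right-hand side. With one parameter, $C^2$ entries give a $C^2$ solution. Under the same proviso, more smoothness is available for all right-hand sides exactly when the minimal positive dependences are linearly independent. The results are applied to Farkas multipliers, to controls of a smooth representation, and to optimal solutions of linear problems.

## 1. INTRODUCTION

Let $\Omega\subseteq R^d$ be open, $d\ge1$, and let $M(\omega)$ be the set of solutions $x\in X=R^n$ of
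$$\langle a_i(\omega),x\rangle\le b_i(\omega),\qquad i=1,\dots,p.$$
A *selection* of $M$, or a *solution* of the system, is a function $x$ with $x(\omega)\in M(\omega)$ for all $\omega$.

Luc [10] proved that if the entries are of class $C^r$ and $M$ is nonempty-valued, then every open set has an open subset on which $M$ is generated by points and directions $v_1,\dots,v_m$ of class $C^r$. This parametrizes $M$ as $\sum\lambda_iv_i(\omega)$, with $\lambda$ acting as a control. He also obtained a parametric Farkas theorem: an inequality with $C^r$ coefficients that is valid on $M$ has $C^r$ multipliers on some open subset.

That last subset is found only after the inequality has been given. *Can one open set serve for all valid inequalities?* Similarly, a smooth control produces a smooth selection. *Is there an open set on which every smooth selection comes from a smooth control?* Both questions ask whether, for a given matrix function, pointwise solvability implies smooth solvability for every smooth right-hand side.

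The answer depends on $r$. Consider the system with one unknown and two parameters
$$\max\{0,\ s^2+2st-t^2\}\le x\le\min\{2s^2,\ (s+t)^2\}.\tag{1}$$
It has the $C^{1,1}$ solution $x=s^2(s+t)^2/(s^2+t^2)$, but no solution is twice differentiable at the origin. Indeed, the second order Taylor polynomial of such a solution would be a nonnegative quadratic form vanishing on the lines $s=0$ and $s=-t$. It would therefore be zero, which is impossible on $t=0$.

We prove that this example shows the general rule. Suppose that minimal positively dependent subfamilies of the $a_i$ stay linearly dependent when $\omega$ moves. This is the constant positive linear dependence condition of Qi and Wei [12], a weakening of Janin's constant rank condition [6]. Then, with no Slater condition, a solvable system with $C^1$ or $C^{1,1}$ entries has a solution of the same class. The same holds for $C^2$ when $d=1$. Beyond these classes the statement is true for all right-hand sides if and only if the minimal positive dependences are linearly independent.

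It follows that both questions have a positive answer up to $C^{1,1}$, on a dense open set. For full-dimensional polytopes and $r\ge2$ ($r\ge3$ if $d=1$), $C^r$ multipliers of nontrivial inequalities always exist locally on that set exactly when the polytopes are simplicial. Likewise, $C^r$ controls always exist exactly when they are simple.

The closest earlier results are the following.

- For one unknown with constant coefficients, the $C^{1,1}$ statement is contained in Ilmanen's insertion lemma [2], [5].
- Krylov [8] wrote a $C^{1,1}$ map into a fixed polytope as a convex combination of the vertices whose coefficients have Lipschitz square roots. We obtain coefficients, different from his, that are themselves $C^{1,1}$. For a fixed polytope this question is the obvious sequel to his theorem, and we claim only the answer.
- Smooth barycentric coordinates on simple polytopes are classical [13]. Polytopes with polynomial coordinates were recently classified in [14].
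- Conditions of constant rank type are known to give Lipschitz-type stability of $M$; see [11] and its references.
- The finiteness principle of [3], and the work [7] on semialgebraic matrices over the line, concern criteria for a *given* system to have a $C^m$ solution. Our concern is when no criterion beyond pointwise solvability is needed.

Section 2 contains the selection result and a converse. Section 3 decides when more smoothness is possible. Section 4 treats multipliers and controls, and Section 5 treats optimal solutions.

## 2. A DIFFERENTIABLE SELECTION RESULT

Hölder and Lipschitz conditions are always local. An *admissible class* $\mathcal F$ is one of
$$C^0,\qquad C^1,\qquad C^{1,\theta}\ (0<\theta\le1),\qquad\text{and, when } d=1,\ C^2 .$$
Let $A$ be the matrix with rows $a_i$, and let $A_I$ be its submatrix with rows in $I$. Put
$$N(\omega)=\{y\in R^p: y\ge0,\ yA(\omega)=0\}.$$

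A *circuit* at $\omega$ is a minimal support $J$ of a nonzero vector of $N(\omega)$. The vectors $a_i(\omega)$, $i\in J$, then satisfy only one linear relation up to a factor. We denote it by $y^J(\omega)$, normalized so that its components sum to $1$. The $y^J(\omega)$ generate the extreme rays of $N(\omega)$. By Farkas' theorem,
$$M(\omega)\ne\emptyset\iff\langle y^J(\omega),b(\omega)\rangle\ge0\ \text{ for every circuit } J \text{ at } \omega.\tag{2}$$

A circuit $J$ at $\omega_0$ is *tight* if $\langle y^J(\omega_0),b(\omega_0)\rangle=0$. It *persists* if the $a_i(\omega)$, $i\in J$, are linearly dependent for all $\omega$ near $\omega_0$.

A family of vector functions has *constant rank* on an open set if the rank of each subfamily is locally constant there. In that case all circuits persist. Ranks are bounded, integer-valued and lower semicontinuous, so every finite continuous family has constant rank on a dense open set.

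**Lemma 2.1.** *Let $A$ belong to an admissible class or to $C^r$, and let all circuits at $\omega_0$ persist. Then near $\omega_0$ the circuits are those at $\omega_0$, and the functions $y^J$ have the class of $A$. If in addition every index lies in a circuit, then near $\omega_0$ the $y^J(\omega)$ span $\{y:yA(\omega)=0\}$ and the rank of $A(\omega)$ is constant.*

*Proof.* Let $J$ be a circuit at $\omega_0$. Any $|J|-1$ of its vectors are independent at $\omega_0$, hence nearby. By persistence and Cramer's rule, their unique relation has the class of $A$ and stays positive. So $J$ remains a circuit.

Conversely, let $J'$ be a circuit at points $\omega_\nu\to\omega_0$. A cluster point of $y^{J'}(\omega_\nu)$ is a nonzero vector of $N(\omega_0)$, so $J'$ contains a circuit $J$ at $\omega_0$. Since $J$ is a circuit at $\omega_\nu$ for large $\nu$, we get $J'=J$.

Under the additional hypothesis, $N(\omega)$ contains a strictly positive vector, so it spans $\{y:yA(\omega)=0\}$. The dimension of this space is upper semicontinuous, while the rank of the family $y^J(\omega)$ is lower semicontinuous. Both are therefore constant near $\omega_0$. $\square$

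The next lemma is the analytic core of the argument. Estimate (3) in its proof is Glaeser's inequality [4].

**Lemma 2.2.** *Let $u,v,w$ belong to an admissible class $\mathcal F$, with $0\le u\le w$ and $0\le v\le w$. Then $h=uv/w$, defined as $0$ where $w=0$, belongs to $\mathcal F$.*

*Proof.* Only the zeros of $w$ need attention. Continuity follows from $0\le h\le w$. Where $w>0$, put $\alpha=u/w$ and $\beta=v/w$, both in $[0,1]$. For $C^1$ functions we have there
$$\nabla h=\beta\nabla u+\alpha\nabla v-\alpha\beta\nabla w .$$
At a zero of $w$, the gradients of $u,v,w$ vanish, and $h$ is differentiable with zero gradient. Thus $|\nabla h|\le|\nabla u|+|\nabla v|+|\nabla w|$ everywhere, and $h\in C^1$.

*The class $C^{1,\theta}$.* Work near a zero of $w$, and let $L$ be a Hölder constant of the three gradients. For $f\in\{u,v,w\}$, Taylor's formula and $0\le f\le w$ give, for small $\delta>0$,
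$$|\nabla f(\omega)|\le w(\omega)/\delta+L\delta^\theta.\tag{3}$$
Take points $\omega,\omega'$ at distance $\rho>0$ with $w(\omega)\le w(\omega')$. Put $\delta=\max\{\rho,w(\omega)^{1/(1+\theta)}\}$. By (3), the three gradients are $O(\delta^\theta)$ on the segment $[\omega,\omega']$.

If $\delta=\rho$, then $\nabla h=O(\rho^\theta)$ at both ends. Otherwise $w(\omega)=\delta^{1+\theta}$ and
$$\alpha(\omega')-\alpha(\omega)=\frac{u(\omega')-u(\omega)-\alpha(\omega')\,(w(\omega')-w(\omega))}{w(\omega)}=O(\rho/\delta).$$
The same estimate holds for $\beta$. Hence
$$|\nabla h(\omega')-\nabla h(\omega)|=O(\rho^\theta)+O(\delta^\theta\rho/\delta)=O(\rho^\theta).$$

*The class $C^2$, $d=1$.* Where $w>0$,
$$h''=\beta u''+\alpha v''-\alpha\beta w''+2(u'-\alpha w')(v'-\beta w')/w .\tag{4}$$
Let $w(t_0)=0$. Then $u''(t_0)$ and $v''(t_0)$ lie in $[0,w''(t_0)]$.

Suppose $w''(t_0)>0$. Then the zero is isolated, and $\alpha,\beta$ tend to the values of $u''/w''$ and $v''/w''$ at $t_0$. Both $u'-\alpha w'$ and $v'-\beta w'$ are $o(|t-t_0|)$. So (4) tends to $(u''v''/w'')(t_0)$. Thus $h$ is $C^2$ near $t_0$, with $0\le h''(t_0)\le w''(t_0)$.

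Suppose $w''(t_0)=0$. Then $h'(t)=o(|t-t_0|)$, so $h''(t_0)=0$. In particular $h''$ exists everywhere, and $0\le h''\le w''$ at all zeros of $w$. It remains to show that $h''(t)\to0$ as $t\to t_0$ with $w(t)>0$.

Let $\varepsilon$ be the maximum of $|u''|,|v''|,|w''|$ within distance $2|t-t_0|$ of $t_0$. Then $\varepsilon\to0$, and $\delta=(w(t)/\varepsilon)^{1/2}$ is at most $|t-t_0|$. By (3) with $\theta=1$ and $L=\varepsilon$, the first derivatives of $u,v,w$ at $t$ are at most $2(\varepsilon w(t))^{1/2}$ in absolute value. So (4) is $O(\varepsilon)$. $\square$

**Lemma 2.3.** *Let $f_1,\dots,f_k,g_1,\dots,g_l$, where $k,l\ge1$, belong to an admissible class $\mathcal F$, with $f_i\le g_j$ for all $i,j$. Then some $h\in\mathcal F$ satisfies $f_i\le h\le g_j$ for all $i,j$.*

*Proof.* The cases $k=1$ and $l=1$ are trivial. For $k=l=2$ we use the familiar product formula. Put
$$u=g_1-f_1,\quad v=g_2-f_1,\quad w=g_1+g_2-f_1-f_2,\quad h=f_1+uv/w .$$
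Since $w-u=g_2-f_2$ and $w-v=g_1-f_2$, Lemma 2.2 applies. Where $w>0$,
$$h-f_2=\frac{(w-u)(w-v)}{w},\qquad g_1-h=\frac{u(w-v)}{w},\qquad g_2-h=\frac{v(w-u)}{w}.$$
Where $w=0$, all five functions coincide. So $h$ is as required.

For $k=2$ and $l>2$, replace $g_1,g_2$ by such an $h$ and repeat. For $k>2$, replace $f_1,f_2$ by a function lying between them and all the $g_j$, and repeat. $\square$

Suppose $M(\omega_0)\neq\emptyset$, and fix $x_0$ in its relative interior. Put
$$\sigma=b(\omega_0)-A(\omega_0)x_0\ge0,\qquad I=\{i:\sigma_i=0\}.\tag{5}$$
The tight circuits are those contained in $I$. Since $x_0$ is a relative interior point,
$$A_I(\omega_0)z\le0\ \Longrightarrow\ A_I(\omega_0)z=0.\tag{6}$$
By Stiemke's theorem of the alternative, $I$ is therefore the union of the tight circuits. If they persist, all of Lemma 2.1 applies to $A_I$.

**Lemma 2.4.** *Let the entries belong to an admissible class or to $C^r$, let $M(\omega_0)\ne\emptyset$, and let the tight circuits at $\omega_0$ persist. If the subsystem $A_Ix\le b_I$ has a solution of that class near $\omega_0$, then so has the whole system.*

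*Proof.* The rank of $A_I$ is constant near $\omega_0$. So the orthogonal projection $\Pi(\omega)$ onto $\ker A_I(\omega)$ has the class of $A$. If $x$ solves the subsystem, then so does $\tilde x=x-\Pi(x-x_0)$. By (6), $\tilde x(\omega_0)=x_0$. The other inequalities are strict at $(\omega_0,x_0)$, so $\tilde x$ satisfies them near $\omega_0$. $\square$

We come to the main result.

**Proposition 2.1.** *Let the entries belong to an admissible class $\mathcal F$, and let $M$ be nonempty-valued on $\Omega$. If the tight circuits at $\omega_0$ persist, then $M$ has a selection of class $\mathcal F$ near $\omega_0$. If this holds at every point, then $M$ has a selection of class $\mathcal F$ on $\Omega$. If the entries are moreover $C^r$, $r\le\infty$, the selection can be taken $C^r$ on a dense open subset of its domain.*

*Proof.* Since $M(\omega)$ is convex, local selections can be glued by a smooth partition of unity. So we argue near $\omega_0$. By Lemma 2.4 we may assume that all circuits at $\omega_0$ persist. We eliminate the unknowns one at a time, by induction on $n$. The case $n=0$ is trivial.

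Choose a nonzero linear functional $\ell$ outside every proper subspace spanned by some of the $a_i(\omega_0)$. Let $H=\ker\ell$, choose $e$ with $\ell(e)=1$, and let $a_i'$ be the restriction of $a_i$ to $H$.

We claim that every circuit $J$ of the family $a'$ at $\omega_0$ persists. We have $|J|\le n$, and the claim is clear if $|J|=n$, because $\dim H=n-1$. Let $|J|<n$. Then $\sum y^J_i(\omega_0)a_i(\omega_0)$ is a multiple of $\ell$, so it is zero by the choice of $\ell$. Thus $J$ is a circuit of $a$. It persists for $a$, hence for $a'$.

Apply Lemma 2.1 to $a'$. For its circuits $J$, put
$$\kappa_J=\sum_i y^J_i\langle a_i,e\rangle\in\mathcal F .$$
If $\kappa_J(\omega_0)=0$, then $J$ is a circuit of $a$ at $\omega_0$, and so at all nearby $\omega$. Its relation for $a$ is also a relation for $a'$, so it equals $y^J(\omega)$. Hence $\kappa_J$ vanishes near $\omega_0$. Thus each $\kappa_J$ has constant sign, positive, negative or zero, near $\omega_0$.

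By (2), for a real number $t$ the system
$$\langle a_i'(\omega),x'\rangle\le b_i(\omega)-t\langle a_i(\omega),e\rangle,\qquad i=1,\dots,p,\tag{7}$$
has a solution $x'\in H$ if and only if $\kappa_J(\omega)t\le\langle y^J(\omega),b(\omega)\rangle$ for all $J$. Such a $t$ exists for each $\omega$, because $M(\omega)\neq\emptyset$. The conditions with $\kappa_J=0$ therefore hold automatically. The others are finitely many compatible lower and upper bounds on $t$, all of class $\mathcal F$.

Lemma 2.3 gives $t\in\mathcal F$ satisfying these bounds. If bounds of one kind are absent, a constant $t$ works near $\omega_0$. With this $t$, the induction hypothesis gives a solution $x'\in\mathcal F$ of (7). Then $x=te+x'$ is the required selection.

Finally, suppose $u,v,w$ in Lemma 2.2 are $C^r$ on a dense open set. Then so is $uv/w$: intersect that set with $\{w>0\}\cup\operatorname{int}\{w=0\}$. All other steps preserve this property, which proves the last assertion. $\square$

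The same elimination extends Ilmanen's lemma to systems. That lemma [2], [5] says that if $f\le g$, with $f$ locally semiconvex and $g$ locally semiconcave (with linear modulus), then a $C^{1,1}$ function lies between them. Using it in place of Lemma 2.3, we obtain a $C^{1,1}$ selection when $A\in C^{1,1}$ and the $b_i$ are only locally semiconcave, the hypotheses on solvability and circuits being unchanged.

Persistence cannot be dropped, as the following converse shows.

**Proposition 2.2.** *Let $A\in C^{1,1}$. All circuits persist at all points of $\Omega$ if and only if every subsystem has a $C^1$ solution on $\Omega$ for every $C^1$ right-hand side for which it is pointwise solvable.*

*Proof.* One implication is Proposition 2.1. For the other, suppose that a circuit $J$ at $\omega_0$ does not persist. By compactness, near $\omega_0$ every linear relation among the $a_i(\omega)$, $i\in J$, is a multiple of a strictly positive one.

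Choose $c$ close to $\omega_0$ at which these vectors are independent. Take the largest open ball with center $c$ on which they are independent, and let $\rho$ be its radius. At some boundary point $\omega_1$ they satisfy a positive relation $y$ with $\sum y_i=1$. Put
$$\beta(\omega)=\big(\max\{0,\rho^2-|\omega-c|^2\}\big)^{3/2}.$$
The subsystem $\langle a_i,x\rangle\le-\beta$, $i\in J$, has a $C^1$ right-hand side and is pointwise solvable.

Suppose that $x$ is a $C^1$ solution. The function $F=\langle yA_J,x\rangle$ satisfies $F\le-\beta\le0$. Since $yA_J(\omega_1)=0$,
$$F(\omega)=\langle yA_J(\omega),x(\omega_1)\rangle+O(|\omega-\omega_1|^2)=\langle\xi,\omega-\omega_1\rangle+O(|\omega-\omega_1|^2)$$
for some $\xi$. The inequality $F\le0$ forces $\xi=0$. But on the radius ending at $\omega_1$, the function $\beta$ has exact order $|\omega-\omega_1|^{3/2}$. This is a contradiction. $\square$

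## 3. HIGHER ORDER SMOOTHNESS

We keep the notation (5). The tight circuits are called *independent* if their vectors $y^J(\omega_0)$ are linearly independent. Equivalently, the cone $N_0=\{y\in R^I: y\ge0,\ yA_I(\omega_0)=0\}$ is simplicial.

Each facet of $N_0$ is cut out by a coordinate hyperplane. Hence independence holds if and only if every tight circuit $J$ has an index $i(J)$ that lies in no other tight circuit.

**Proposition 3.1.** *Let the entries be $C^r$, $0\le r\le\infty$, and let $M$ be nonempty-valued. If the tight circuits at $\omega_0$ persist and are independent, then $M$ has a $C^r$ selection near $\omega_0$.*

*Proof.* Define $w(\omega)\in R^I$ by
$$w_{i(J)}=\langle y^J,b\rangle/y^J_{i(J)}$$
for each tight circuit $J$, and let its other components be zero. Then $w\in C^r$, and $w\ge0$ by (2). Moreover $b_I-w$ is orthogonal to every such $y^J$. By Lemma 2.1 it lies in the range of $A_I$, whose rank is constant. The least norm solution of $A_Ix=b_I-w$ is therefore $C^r$. Now apply Lemma 2.4. $\square$

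For the converse we need an analogue of (1) in every nonsimplicial cone. Let $K$ be a pointed polyhedral cone with generators $g_1,\dots,g_m$. A homogeneous quadratic map $q$ on $R^2$ *splits* if $q=\sum q_ig_i$ with nonnegative quadratic forms $q_i$. This notion does not depend on the choice of generators.

The next lemma is a special case of the theorem of Aubrun, Lami, Palazuelos and Plávala [1] on tensor products of cones. We include a direct proof.

**Lemma 3.1.** *If $K\subseteq R^k$ is a pointed polyhedral cone with nonempty interior which is not simplicial, then there is a quadratic map $q$ which does not split and maps $R^2\setminus\{0\}$ into the interior of $K$.*

*Proof.* Since $K$ is pointed, the split maps form a closed set. It therefore suffices to find a nonsplit $q$ with values in $K$. We can then add $\varepsilon|u|^2z$, with $z$ an interior point of $K$ and $\varepsilon$ small. We use induction on $k$, which is at least $3$.

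For $k=3$, the cone is generated by the vertices of a polygon with at least four sides, placed at height $1$. Among the largest circles in the polygon, one touches three sides. Take it as the unit circle, and put
$$q(s,t)=(s^2-t^2,\ 2st,\ s^2+t^2).$$
The points of contact correspond to three distinct lines through the origin of $R^2$.

Suppose $q=\sum q_ig_i$. On each of these lines, $q_i$ vanishes unless the $i$th vertex lies on the corresponding side. A nonzero nonnegative quadratic form vanishes on at most one line. So $q_i=0$ unless the $i$th vertex lies on two of the three sides. As the polygon is not a triangle, there are at most two such vertices. This is impossible, because the values of $q$ span $R^3$.

Let $k>3$. A polytope of dimension at least $3$ which is both simple and simplicial is a simplex. Hence $K$ has a nonsimplicial facet, or a nonsimplicial quotient by an extreme ray $R_+g$.

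In the first case, a nonsplit map into the facet does not split in $K$. In the second, take a nonsplit map that sends $R^2\setminus\{0\}$ into the interior of the quotient. Lift it linearly and add $c|u|^2g$. For large $c$ the values lie in $K$, by compactness of the unit circle. A splitting would descend to the quotient. $\square$

**Proposition 3.2.** *Let $A\in C^r$, where $2\le r\le\infty$, and $r\ge3$ if $d=1$. Let $M(\omega_0)\neq\emptyset$, and suppose that the tight circuits at $\omega_0$ persist but are not independent. Then there is $\tilde b\in C^r$, with $\tilde b(\omega_0)=b(\omega_0)$, such that $Ax\le\tilde b$ is solvable at every point of $\Omega$ and:*

(i) *if $d\ge2$, no solution is twice differentiable at $\omega_0$;*

(ii) *if $d=1$, no solution is of class $C^{2,\theta}$ near $\omega_0$, for any $\theta\in(0,1]$.*

*Proof.* Take $\omega_0=0$, and let $L\subseteq R^I$ be the range of $A_I(0)$. The image of the nonnegative orthant in $R^I/L$ is the dual cone of $N_0$. Since $N_0$ is pointed, spans $L^\perp$ and is not simplicial, Lemma 3.1 applies to this image. It gives a quadratic map $q:R^2\to R^I$ with two properties:

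(a) $\langle y,q(u)\rangle>0$ for all nonzero $y\in N_0$ and $u\in R^2$;

(b) no quadratic map $P:R^2\to L$ satisfies $P\le q$.

If $d>2$, add $u_3^2+\dots+u_d^2$ to each component of $q$. Then (a) and (b) hold on $R^d$. When convenient we regard $q$ as $R^p$-valued, with zero components outside $I$.

There are $\varepsilon>0$ and a neighborhood $V$ of $0$ such that
$$\langle y,\sigma+\tau q(u)\rangle\ge0\qquad(\omega\in V,\ y\in N(\omega),\ |u|=1,\ 0\le\tau\le\varepsilon).\tag{8}$$
Otherwise (8) fails along sequences with $\omega_\nu\to0$, $\tau_\nu\to0$, $|y_\nu|=1$, $y_\nu\to y$ and $u_\nu\to u$. Then $y\in N(0)$ and $\langle y,\sigma\rangle=0$, so $y\in N_0$. By (a), $\langle y_\nu,q(u_\nu)\rangle>0$ for large $\nu$. Since $\langle y_\nu,\sigma\rangle\ge0$, this is a contradiction.

We shall take $\tilde b=Ax_0+\sigma+Q$. Here $Q\in C^\infty$ is small, is supported in $V$, vanishes at $0$, and has values that are nonnegative multiples of values of $q$. By (8) and (2), the system is pointwise solvable.

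For any solution $x$, the function $w=A_I(x-x_0)$ satisfies $w\le Q$. Near $0$ it is orthogonal to every $y^J(\omega)$ with $J\subseteq I$. The sum of these vectors has components bounded away from zero. Hence, for some constant $c$,
$$|w|\le c|Q|\quad\text{near }0.\tag{9}$$

(i) Let $Q=\chi q$, where $0\le\chi\le1$ is a smooth function with small support, equal to $1$ near $0$. Suppose $x$ is twice differentiable at $0$. By (9), $w=P+o(|\omega|^2)$ with $P$ a homogeneous quadratic map. Passing to the limit along rays gives $P\le q$ and $\langle y^J(0),P\rangle=0$ for all $J\subseteq I$. So $P$ takes values in $L$, contrary to (b).

(ii) Let $0\le\chi\le1$ be smooth, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Put
$$t_\nu=2^{-\nu},\qquad c_\nu=2^{-\nu^2},\qquad\delta_\nu=2^{-\nu^3},$$
and, with $\nu_0$ large,
$$Q(t)=\sum_{\nu\ge\nu_0}c_\nu\,\chi\big(2^{\nu+2}(t-t_\nu)\big)\,q(t-t_\nu,\delta_\nu).$$
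The supports are disjoint, and the $j$th derivative of the $\nu$th term is $O(c_\nu2^{j\nu})$. So $Q\in C^\infty$.

Suppose $x\in C^{2,\theta}$ near $0$, and put
$$w_\nu(\tau)=\frac{w(t_\nu+\delta_\nu\tau)}{c_\nu\delta_\nu^2}.$$
On each bounded interval, for large $\nu$, we have $w_\nu(\tau)\le q(\tau,1)$, and $w_\nu$ is uniformly bounded by (9). The Hölder constant of $w_\nu''$ is $O(\delta_\nu^\theta/c_\nu)$, which tends to $0$. Thus $w_\nu$ differs from its second order Taylor polynomial at $0$ by $o(1)$, locally uniformly.

A subsequence therefore converges to a polynomial map of degree at most $2$. As in (i), this map takes values in $L$ and is bounded above by $q(\tau,1)$. Its homogenization contradicts (b). $\square$

Taking $b(\omega_0)=0$ makes every circuit tight. Together with a partition of unity, the two propositions give the following.

**Corollary 3.1.** *Let $A\in C^r$, with $r$ as in Proposition 3.2, and let all circuits persist at every point. Then every pointwise solvable system $Ax\le b$ with $b\in C^r$ has a $C^r$ solution if and only if, at every point, each circuit has an index lying in no other circuit.*

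The dense open set in Proposition 2.1 need not have full measure, even for a constant matrix. Let $E\subseteq R^2$ be compact and nowhere dense. Choose disjoint discs outside $E$ such that every neighborhood of every point of $E$ contains one of them. In each disc, translate the bounds of (1) to the center and multiply them by a small nonnegative bump function that is constant and positive near the center. With sufficiently small factors, the resulting system has $C^\infty$ entries and is pointwise solvable. None of its solutions is $C^2$ on an open set meeting $E$.

## 4. PARAMETRIC FARKAS THEOREM AND CONTROLS

Let $K(\omega)$ be the cone generated by $g_1(\omega),\dots,g_m(\omega)$. A *multiplier* for a selection $z$ of $K$ is a function $\lambda\ge0$ with $z=\sum\lambda_ig_i$. Normals to facets of $K(\omega)$ are taken within its linear span.

**Proposition 4.1.** *Let the family $g_1,\dots,g_m$ have constant rank on an open set $U$.*

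(i) *If the $g_i$ and a selection $z$ of $K$ belong to an admissible class on $U$, then $z$ has a multiplier of that class on $U$.*

(ii) *Let $g_i\in C^r$, with $r$ as in Proposition 3.2, and let $\omega_0\in U$ and $z_0\in K(\omega_0)$. Every local $C^r$ selection with $z(\omega_0)=z_0$ has a $C^r$ multiplier near $\omega_0$ if and only if the normals to the facets of $K(\omega_0)$ containing $z_0$ are linearly independent. If they are not, some such selection has no multiplier that is twice differentiable at $\omega_0$ (for $d\ge2$), or $C^{2,\theta}$ near $\omega_0$ (for $d=1$).*

*Proof.* We work locally, and glue by a partition of unity in (i). Let $G$ be the matrix with columns $g_i$. Choose a matrix function $B$, of the class of $G$, whose columns form a basis of $\ker G$. Let $b$ be the least norm solution of $Gb=z$. The multipliers are exactly the functions $\lambda=b+Bx$ with $-Bx\le b$.

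The relations $yB=0$ are the vectors $y=(\langle\xi,g_i\rangle)_i$, with $\xi$ in the span of the $g_i$. Those supported in a set $J$ form a space of dimension
$$\operatorname{rank}G-\operatorname{rank}\{g_i:i\notin J\},$$
which is locally constant. So the rows of $B$ have constant rank, and (i) follows from Proposition 2.1.

Under the same correspondence, the circuit vectors are the inner normals to the facets of $K$, and $\langle y,b\rangle=\langle\xi,z\rangle$. The tight circuits thus correspond to the facets containing $z_0$. Proposition 3.1 gives the sufficiency in (ii). For the rest, apply Proposition 3.2 and put $z=G\tilde b$. A multiplier $\lambda$ for this $z$ gives a solution $x$ of $-Bx\le\tilde b$ through $Bx=\lambda-\tilde b$, with the same differentiability. $\square$

We can now answer the two questions of the introduction. In both corollaries, $r$ in part (ii) is as in Proposition 3.2.

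**Corollary 4.1.** *Let the entries be continuous and $M$ nonempty-valued. Let $U$ be the largest open set on which the family consisting of the $(a_i,b_i)$ and $(0,1)$ has constant rank. This set is dense in $\Omega$.*

(i) *Suppose the entries and functions $a,\beta$ belong to an admissible class, and $\langle a(\omega),x\rangle\le\beta(\omega)$ on $M(\omega)$ for all $\omega\in U$. Then there is a function $u$ of that class on $U$ with*
$$u\ge0,\qquad \sum u_ia_i=a,\qquad\sum u_ib_i\le\beta .$$

(ii) *Suppose the entries are $C^r$, $\omega_0\in U$, and $M(\omega_0)$ is an $n$-dimensional polytope. Every valid inequality with $C^r$ coefficients near $\omega_0$ and $a(\omega_0)\ne0$ has such a function $u\in C^r$ near $\omega_0$ if and only if $M(\omega_0)$ is simplicial.*

*Proof.* By Farkas' theorem, the valid inequalities $(a,\beta)$ form the cone generated by the stated family. So (i) follows from Proposition 4.1(i).

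In (ii), the facets of this cone at $\omega_0$ have the normals $(-v,1)$, where $v$ runs over the vertices of $M(\omega_0)$. The facets containing $(a(\omega_0),\beta(\omega_0))$ correspond to the vertices at which the inequality is an equality. These are the vertices of a proper face, possibly empty, and every proper face occurs. Their normals are independent exactly when that face is a simplex. Apply Proposition 4.1(ii). $\square$

**Corollary 4.2.** *Let $v_1,\dots,v_m$ be continuous on an open set $W$, and suppose that there*
$$M(\omega)=\Big\{\sum_{i=1}^m\lambda_iv_i(\omega):\ \lambda\ge0,\ \sum_{i=1}^k\lambda_i=1\Big\}.$$
*There is a dense open set $U\subseteq W$, depending only on this representation, with the following properties.*

(i) *If the $v_i$ and a selection $x$ of $M$ belong to an admissible class on $U$, then $x=\sum\lambda_iv_i$ for a control $\lambda$ of that class on $U$.*

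(ii) *Suppose $v_i\in C^r$, $k=m$ and $\omega_0\in U$. Every $C^r$ selection near $\omega_0$ comes from a $C^r$ control near $\omega_0$ if and only if the polytope $M(\omega_0)$ is simple.*

*Proof.* Put $g_i=(v_i,1)$ for $i\le k$ and $g_i=(v_i,0)$ for $i>k$. Let $U$ be the largest open set on which this family has constant rank. Apply Proposition 4.1 to $z=(x,1)$.

In (ii), the normals to the facets through each point of $M(\omega_0)$ are independent exactly when $M(\omega_0)$ is simple. If it is not, Proposition 4.1 provides a selection of $K$ with no $C^r$ multiplier. Dividing it by its last coordinate, which is positive near $\omega_0$, gives the required selection of $M$. $\square$

Thus a fixed cube admits smooth controls but not always smooth multipliers, and a fixed octahedron behaves in the opposite way. For constant generators we have $U=W$. Hence every $C^{1,1}$ map into any fixed polytope has $C^{1,1}$ barycentric coefficients. By (3), their square roots are locally Lipschitz, which recovers that conclusion of [8] in local form.

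## 5. PARAMETRIC LINEAR PROBLEM

Consider the marginal function
$$\varphi(\omega)=\inf\{\langle c(\omega),x\rangle:x\in M(\omega)\}.$$
Smooth optimal solutions on suitable open subsets were obtained in [9], [10]. When circuits persist, the only obstruction to a $C^{1,1}$ optimal solution on all of $\Omega$ is the obvious one.

**Proposition 5.1.** *Let $c$ and the entries be $C^{1,1}$, and let $\varphi$ be finite on $\Omega$. Suppose that all circuits of the family $c,a_1,\dots,a_p$ persist at every point. Then the following are equivalent:*

(i) *$\varphi$ is differentiable on $\Omega$;*

(ii) *$\varphi\in C^{1,1}$;*

(iii) *there is $x\in C^{1,1}(\Omega,X)$ such that $x(\omega)$ is optimal for every $\omega$.*

*Proof.* Clearly (iii) implies (i). Proposition 2.1, applied to the system $Ax\le b$, $\langle c,x\rangle\le\varphi$, shows that (ii) implies (iii).

Assume (i). Apply (2) and Lemma 2.1 to the system $Ax\le b$, $\langle c,x\rangle\le t$. This shows that $\varphi$ is locally the maximum of finitely many $C^{1,1}$ functions $\varphi_J$, one for each circuit containing $c$. Wherever $\varphi=\varphi_J$, the nonnegative function $\varphi-\varphi_J$ has a minimum, so $\nabla\varphi=\nabla\varphi_J$.

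A circuit that is active along a convergent sequence is active at the limit. Hence $\nabla\varphi$ is continuous. A continuous map which agrees at each point with one of finitely many Lipschitz maps is locally Lipschitz. This gives (ii). $\square$

For $d\ge2$, the class in (iii) cannot be raised to $C^2$, even when the entries are polynomials and $\varphi$ is constant: take $c=0$ and the constraints (1).
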